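# On the Scaling Window of Model RB as δ Tends to Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling window $W(n,\delta)=(r_-(n,\delta),r_+(n,\delta))$ of model RB consists of the densities at which a random instance is satisfiable with probability between $\delta$ and $1-\delta$. We ask what happens to it when $\delta\to0$ with $n$. For all constants $k\ge2$, $\alpha>0$, $0<p<1$ and $0<r<r_{cr}$, we find the probability of unsatisfiability up to a factor $1+o(1)$. It is $\exp(-(A+o(1))\ln^2n)$, where $A=k(k-1)r_{cr}$ does not depend on $r$, and it comes almost entirely from one set of $k$ variables receiving too many constraints. Hence, for $\delta=\exp(-B\ln^2 n)$, the endpoint $r_-$ tends to $r_{cr}$ if $B<A$ and to $0$ if $B\ge A$. The corresponding limit for the parameter $p$ is continuous in $B$. When $\alpha>1/k$ and $k\ge1/(1-p)$, we also follow $r_-$ before this collapse. If an explicit exponent $c$ is positive, we find the order of $r_{cr}-r_-$. If $c$ is negative, we find its asymptotics in three ranges of $\delta$, and we locate the point at which the typical cause of unsatisfiability changes.

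## 1. Introduction

A constraint satisfaction problem (CSP) is given by variables with finite domains and by constraints. Each constraint declares some tuples of values illegal on a set of variables, called its *scope*. The problem is *satisfiable* if some assignment avoids all illegal tuples. Deciding this is NP-complete, and random CSPs near their satisfiability threshold are a standard source of hard instances.

For finite $n$, the transition is described by the scaling window. Let $r_-(n,\delta)$ be the largest density with $\Pr(\mathrm{Sat})\ge1-\delta$, and $r_+(n,\delta)$ the smallest with $\Pr(\mathrm{Sat})\le\delta$. For random 2-SAT, Bollobás et al. [2] found both the window and the rates at which $\Pr(\mathrm{Sat})$ approaches $1$ and $0$ outside it. For random $k$-SAT with $k\ge3$, Scott and Sorkin [10] showed that below the pure literal threshold, $\Pr(\mathrm{Unsat})$ has an expansion in powers of $1/n$ and is due to subformulas of bounded size. Theirs is the closest precedent for our first theorem.

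Model RB was designed by Xu and Li [12] to avoid the local flaws that make earlier models trivially unsatisfiable [1]. They located its threshold exactly under two side conditions, which Liu, Xu and Zhou [8] later weakened. Zhao, Xu and Zheng [14] bounded its scaling window for fixed $\delta$, with parallel results for the two control parameters $r$ and $p$; see also [15]. The second moment estimates of [14] carry an error $O(1/n)$, so they give no information on $r_-$ for smaller $\delta$.

We ask: *how small can $\delta$ be before the window ceases to be narrow, and what makes an instance to the left of the window unsatisfiable?* As far as we know, this has not been studied for model RB.

We show that one local flaw survives in the model. It has quasi-polynomially small probability, and it dominates all other causes of unsatisfiability at every fixed density below the threshold. It makes the window in $r$ open abruptly and the window in $p$ open gradually. Very near the threshold, variables that occur in too few constraints can become the dominant cause instead.

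Section 2 recalls the model, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Model RB

Fix $k\ge2$ and $\alpha>0$. There are $n$ variables, each with domain $\{1,\dots,d\}$, where $d=n^\alpha$. An instance is generated in two steps.

1. Choose $m=rn\ln n$ scopes independently and uniformly among the $k$-sets of variables.
2. Independently for each of the $m$ constraints, declare illegal a uniformly random set of $q=pd^k$ tuples.

As usual, we ignore the rounding of $d$ and $q$. In the companion model RD [13], each tuple is instead illegal independently with probability $p$. Put
$$\theta=1-p,\qquad \lambda=-\ln\theta,\qquad r_{cr}=\alpha/\lambda,\qquad p_{cr}=1-e^{-\alpha/r}.$$
The expected number of solutions is $d^n\theta^m=e^t$, where
$$t=\lambda(r_{cr}-r)\,n\ln n .$$
Thus $t/\lambda$ is the number of constraints still missing to the threshold. We write $t_-(n,\delta)$ for the value of $t$ at $r=r_-(n,\delta)$. The endpoints $p_\pm(n,\delta)$ are defined like $r_\pm(n,\delta)$, with $r$ fixed. The conditions of Xu and Li are
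$$\alpha>1/k,\qquad k\theta\ge1. \tag{2.1}$$

**Theorem 2.1** [12]. *Under (2.1), $\Pr(\mathrm{Sat})$ tends to $1$ for fixed $r<r_{cr}$ and to $0$ for fixed $r>r_{cr}$.*

**Theorem 2.2** [14]. *Assume (2.1) and let $c=1+\alpha-kpr_{cr}$. Then $c<1$, and for each small fixed $\delta$,*
$$r_-(n,\delta)\ge r_{cr}-O\Big(\frac{n^{\max(c,0)}}{n\ln n}\Big),\qquad r_+(n,\delta)\le r_{cr}+O\Big(\frac1{n\ln n}\Big).$$

Of these statements we use only $c<1$, which follows from $\lambda<p/\theta\le kp$.

## 3. Main results

Call a $k$-set of variables a *dead scope* if the constraints with this scope together make all $d^k$ tuples illegal. Define
$$A=k(k-1)r_{cr},\qquad \nu=\frac{m}{\binom nk},\qquad Q=Q(r)=\binom nk\sum_{j\ge0}\frac{\nu^j}{j!}\exp(-d^k\theta^j),$$
and let $\delta_*=Q(r_{cr})$. The first two theorems do not assume (2.1).

**Theorem 3.1.** *Let $k\ge2$, $\alpha>0$ and $0<p<1$ be constants. Uniformly for $r$ in a compact subset of $(0,r_{cr})$,*
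$$\Pr(\mathrm{Unsat})=(1+o(1))\,Q=\exp\Big(-A\ln^2n+\frac{k-1}{\lambda}\ln n\ln\ln n+O(\ln n)\Big).$$
*Conditioned on unsatisfiability, with probability $1-o(1)$ there is exactly one dead scope, and it carries $(k\ln d-\ln\ln n)/\lambda+O(1)$ constraints.*

**Theorem 3.2.** *Let $k\ge2$, $\alpha>0$ and $B>0$ be constants, and let $\delta=\exp(-B\ln^2n)$.*

*(a) For fixed $p$, we have $r_+(n,\delta)\to r_{cr}$ and*
$$r_-(n,\delta)\to\begin{cases}r_{cr},&B<A,\\ 0,&B\ge A.\end{cases}$$
*Within this jump, $r_-(n,\delta_*n^{-y})\to r_{cr}\,e^{-y/(kr_{cr})}$ for every fixed $y>0$.*

*(b) For fixed $r$, we have $p_+(n,\delta)\to p_{cr}$ and*
$$p_-(n,\delta)\to\min\{p_{cr},\ 1-e^{-k(k-1)\alpha/B}\}.$$

The next two theorems let $r$ approach $r_{cr}$.

**Theorem 3.3.** *Assume (2.1).*

*(a) There is a constant $C_1$ such that the conclusions of Theorem 3.1 hold uniformly for $r$ bounded away from $0$ with $t\ge C_1\max(n^c,\ln^2n)$.*

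*(b) If $c>0$, then $t_-(n,\delta)=\Theta(n^c)$ uniformly for $2\delta_*\le\delta\le1/2$.*

For $c<0$ the answer depends on the strictly convex function
$$c(s)=1+\alpha s-kr_{cr}(1-\theta^s),$$
whose value at $s=1$ is $c$. Assume (2.1) and $c<0$. Since $c'(s)=\alpha(1-k\theta^s)$, the minimum is attained at $s_*=(\ln k)/\lambda\ge1$. It equals $-b_0$, where
$$b_0=r_{cr}(k-1-\ln k)-1>0 .$$
Let $\kappa>s_*$ be the larger root of $c(s)$. For $z\ge0$ let $g(z)=\sup_{s>0}(sz-c(s))$. Then $g(z)=\infty$ for $z>\alpha$. On $[0,\alpha]$, $g$ is continuous and strictly increasing, with $g(0)=b_0$ and
$$g(z)=r_{cr}\big(k-x-x\ln(k/x)\big)-1,\qquad x=1-z/\alpha .$$
For $b>b_0$ put
$$F(b)=\max\{jz:\ j\ge1\text{ an integer},\ 0\le z\le\alpha,\ jg(z)\le b\}.$$

**Theorem 3.4.** *Assume (2.1) and $c<0$, and let $L=\ln(1/\delta)\to\infty$.*

*(i) If $L\le b\ln n$ with $b<b_0$ fixed, then $t_-(n,\delta)=\ln L+O(1)$.*

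*(ii) If $L\sim b\ln n$ with $b>b_0$ fixed, then $t_-(n,\delta)\sim F(b)\ln n$.*

*(iii) If $L/\ln n\to\infty$ and $L\le B\ln^2n$ with $B<A$ fixed, then $t_-(n,\delta)\sim L/\kappa$.*

*Moreover, let $t\sim y\ln^2n$ with $y>0$ fixed. The probability that an unsatisfiable instance has a dead scope tends to $1$ if $y>A/\kappa$, and to $0$ if $y<A/\kappa$.*

**Remark 3.1.** Theorem 3.4 applies, for example, to $k=3$, $\alpha=1$, $p=1/4$. Here $c\approx-0.61$, $\kappa\approx8.5$ and $A\approx20.9$. The integer $j$ in the definition of $F$ counts variables of unusually low degree.

## 4. Proof of the results

In the lemmas, $r\le r_{cr}$ is bounded away from $0$ and $n$ is large. Probabilities in model RD are written $\Pr_D$. A quantity is *negligible* if it is at most $\exp(-\Omega(\ln^3n))$. Put $A'=A+r_{cr}/3$.

Let $H$ be the list of scopes, and let $D_v$ be the number of constraints containing the variable $v$. For a set $S$ of variables, let $e(S)$, $e_1(S)$ and $e_2(S)$ count the constraints with all, at least one, and at least two of their variables in $S$, respectively. Note that $\theta^{-r_{cr}\ln n}=d$.

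We use three standard inequalities.

* **Janson** [4]. Let $R$ contain the elements of a finite set independently, and let $(B_i)$ be a finite family of nonempty subsets. Put $\mu=\sum_i\Pr(B_i\subseteq R)$. Let $\bar\Delta=\sum\Pr(B_i\cup B_j\subseteq R)$, summed over ordered pairs with $B_i\cap B_j\neq\emptyset$, including $i=j$. Then $R$ contains no $B_i$ with probability at most $\exp(-\mu^2/\bar\Delta)$.
* **Harris** [3]. Decreasing events for such a set $R$ are positively correlated.
* **Negative association** [5]. The vector $(D_v)$ is a sum of independent indicator vectors of uniform $k$-sets, so it is negatively associated. Hence $E\prod_v\phi_v(D_v)\le\prod_vE\phi_v(D_v)$ for nonnegative functions $\phi_v$ that are all increasing or all decreasing.

**Lemma 4.1.** *For any list $H$ of $m$ scopes,*
$$\Big(1-\frac{m\ln^6n}{q}\Big)\Pr\nolimits_D(\mathrm{Unsat}\mid H)-mp^{\ln^3n}\le\Pr(\mathrm{Unsat}\mid H)\le\Pr\nolimits_D(\mathrm{Unsat}\mid H).$$

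**Proof.** Change the law of one constraint at a time. Given the other constraints, let $X$ be the set of tuples on its scope that extend to a solution of the others. The instance is unsatisfiable exactly when this constraint makes all of $X$ illegal. This has probability $p^{|X|}$ in RD and $\prod_{0\le i<|X|}\frac{q-i}{d^k-i}$ in RB. The product lies between $(1-|X|^2/q)p^{|X|}$ and $p^{|X|}$. By separating the case $|X|>\ln^3n$, we see that it is at least $(1-\ln^6n/q)p^{|X|}-p^{\ln^3n}$. Now average and iterate. ∎

**Lemma 4.2.** *Let $j_*=(k\ln d-\ln\ln n)/\lambda$. In both models, a dead scope exists with probability at most $Q$. With probability $(1-o(1))Q$ there is exactly one, and it carries $j_*+O(1)$ constraints. Furthermore,*
$$\ln Q=-(k-1)j_*\ln n+O(\ln n),\qquad Q(r)=\delta_*\,n^{-kr_{cr}\ln(r_{cr}/r)+o(1)}. \tag{4.1}$$

**Proof.** Put $\omega_j=d^k\theta^j$ and $u_j=\nu^je^{-\omega_j}/j!$. Then
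$$u_{j+1}/u_j=\nu e^{p\omega_j}/(j+1),\qquad \nu=\Theta(n^{1-k}\ln n).$$
This ratio is at least $n^{1/2}$ when $p\omega_j\ge k\ln n$, and at most $n^{-1/3}$ when $p\omega_j\le\frac12\ln n$. So all but $o(1)$ of $\sum u_j$, in relative terms, comes from a set $J$ of indices $j=j_*+O(1)$, where $J$ does not depend on $r$. For $j\in J$ we have $\omega_j=\Theta(\ln n)$ and $\ln u_j=-(k-1)j\ln n+O(\ln n)$. Also $u_j$ is proportional to $r^j$. This proves (4.1).

A given $k$-set receives exactly $j$ constraints with probability at most $\nu^j/j!$. In RD it is then dead with probability $(1-\theta^j)^{d^k}\le e^{-\omega_j}$. Both bounds are asymptotically exact for $j\in J$. Lemma 4.1, applied to these $j$ constraints alone, gives the same statements in RB.

Two given $k$-sets receive $j$ and $j'$ constraints with probability at most $\nu^{j+j'}/(j!\,j'!)$. Hence the expected number of ordered pairs of dead scopes is at most $Q^2=o(Q)$, and the lemma follows. ∎

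Let $K$ and $V$ be disjoint sets of variables. For $W\subseteq V$ put
$$f(W)=e(W\cup K)-e(K).$$
An assignment of $K$ *extends* if some assignment of $V$ satisfies, together with it, the constraints counted by $f(V)$.

**Lemma 4.3.** *Fix $H$ and an assignment of $K$. Let $U$ contain each variable of $V$ independently with probability $1/d$, and put*
$$\Gamma=E\big[\theta^{-f(U)}\mathbf 1_{\{f(U)>0\}}\big].$$
*In RD, the assignment fails to extend with probability at most $\exp(-1/\Gamma)$.*

**Proof.** We may assume $f(V)>0$. An assignment of $V$ works when $f(V)$ specified (constraint, tuple) pairs are legal. Two assignments that agree exactly on $U$ share $f(U)$ of these pairs. Thus $\bar\Delta/\mu^2=\Gamma$ in Janson's inequality. ∎

**Lemma 4.4.** *Fix an integer $j_0$. In RD, the probability that there is no dead scope, but the constraints inside some set of at most $j_0$ variables are unsatisfiable, is at most $e^{-A'\ln^2n}$.*

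**Proof.** There are $n^{O(1)}$ such sets $S$. A constraint lies inside $S$ with probability $O(n^{-k})$, so
$$\Pr\big(e(S)>(k+\tfrac12)r_{cr}\ln n\big)\le\exp\big(-((k-1)(k+\tfrac12)r_{cr}-o(1))\ln^2n\big).$$
Here $(k-1)(k+\frac12)r_{cr}>A'$. Now fix $H$ with $e(S)\le(k+\frac12)r_{cr}\ln n$.

*Case 1: no $k$-subset of $S$ carries more than $(k-\frac14)r_{cr}\ln n$ constraints.* Take $K=\emptyset$ and $V=S$. Every $W\subseteq S$ with $f(W)>0$ has $|W|\ge k$ and satisfies $\theta^{-f(W)}\le d^{|W|-1/4}$.

*Case 2: some $k$-set $K\subseteq S$ carries more.* Expose its constraints. If $K$ is not dead, fix a surviving tuple and take $V=S\setminus K$. Now $f(V)\le\frac34r_{cr}\ln n$, so $\theta^{-f(W)}\le d^{|W|-1/4}$ for every nonempty $W$.

In both cases $\Gamma\le2^{j_0}d^{-1/4}$, and Lemma 4.3 gives a negligible failure probability. ∎

The next lemma collects the dense parts of $H$ into one bounded set.

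**Lemma 4.5.** *For each $\varepsilon\in(0,1)$ there is $\varepsilon_1>0$ with the following property. For every fixed integer $j_0\ge1$, except with probability at most $\exp(-\varepsilon j_0\ln^2n/9)$:*

*(a) $e_2(T)\le\varepsilon\max(|T|,j_0)\ln n$ whenever $|T|\le2\varepsilon_1n$;*

*(b) $D_v\le\ln^3n$ for all $v$;*

*(c) there is a set $K=K(H)$ with $|K|<j_0$ such that $f(W)\le2\varepsilon|W|\ln n$ for all $W$ disjoint from $K$ with $|W|\le\varepsilon_1n$.*

**Proof.** Let $1\le j\le2\varepsilon_1n$ and $y=\varepsilon\max(j,j_0)\ln n$. A constraint has two variables in a given $j$-set with probability at most $(kj/n)^2$. If $\varepsilon_1$ is small, some $j$-set therefore violates (a) with probability at most
$$\binom nj\Big(\frac{er_{cr}k^2j}{\varepsilon n}\Big)^y\le\Big(\frac nj\Big)^{2j}\Big(\frac jn\Big)^{y/2}\le\Big(\frac jn\Big)^{y/4}\le e^{-\varepsilon j_0\ln^2n/8}.$$
For the last step, treat $j\le\sqrt n$ and $j>\sqrt n$ separately. Summing over $j$ proves (a). The same binomial tail bound shows that (b) fails with negligible probability.

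For (c), let $K$ maximize $e(S)-2\varepsilon|S|\ln n$ over $|S|\le2\varepsilon_1n$. This quantity is $0$ at $S=\emptyset$. Since $e\le e_2$, (a) makes it negative when $|S|\ge j_0$. Thus $|K|<j_0$, and comparing $K$ with $K\cup W$ proves (c). ∎

Call $H$ *sparse* if (a)–(c) hold. From now on, $K$ is the set in (c) and $V$ is its complement. Let Stuck be the event that $H$ is sparse, the constraints inside $K$ are satisfiable, and their lexicographically first solution does not extend. Given $H$, this solution is independent of the other constraints. If $\varepsilon j_0\ge9A'$, then Lemmas 4.1, 4.2, 4.4 and 4.5 give
$$\Pr(\mathrm{Unsat})\le(1+o(1))Q+\Pr\nolimits_D(\mathrm{Stuck}). \tag{4.2}$$
By Lemma 4.2, **all conclusions of Theorem 3.1 then hold whenever $\Pr_D(\mathrm{Stuck})=o(Q)$.**

We bound $\Pr_D(\mathrm{Stuck})$ in two ways. The first works for every $\alpha>0$. It adapts the minimum fragment argument of Park and Pham [9], run for a bounded number of rounds as in Kahn, Narayanan and Park [6] and Spiro [11].

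**Lemma 4.6.** *For each $\eta\in(0,1/4)$, the following holds if $\varepsilon$ is small enough. Suppose that $H$ is sparse and $\theta^{-f(W)}\le d^{(1-3\eta)|W|}$ for all $W\subseteq V$. Then, in RD, a given assignment of $K$ fails to extend with negligible probability.*

**Proof.** Take $\lceil\ln^3n\rceil$ disjoint parts of the domain, each of size $d_1=\lfloor d/\lceil\ln^3n\rceil\rfloor$. Restricting all variables of $V$ to one part gives an extension problem. These problems are independent, because every relevant constraint contains a variable of $V$. It therefore suffices to show that each is solvable with probability $1-o(1)$.

Let $\ell=\lceil3/(\alpha\eta)\rceil$. Choose $\xi>0$ with $\theta-\ell\xi\ge\theta^{1+\eta}$, and then $\varepsilon$ with $\xi^{-2\varepsilon\ln n}\le d^{1-2\eta}$. Let $R_0,\dots,R_\ell$ be independent random sets of (constraint, tuple) pairs, where $R_i$ contains each pair independently with probability $\xi_i$. Take $\xi_0=\theta-\ell\xi$ and $\xi_i=\xi$ for $i\ge1$. Their union can be coupled to lie inside the set of legal pairs.

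Put $a_i=nd_1^{-i\eta/2}$, so that $a_1\le\varepsilon_1n$ and $a_{\ell+1}<1$. The hypothesis for $i=0$, and Lemma 4.5(c) for $i\ge1$, give
$$\xi_i^{-f(W)}\le d_1^{(1-\eta)|W|}\qquad\text{whenever }|W|\le a_i. \tag{4.3}$$

For an assignment $\tau$ of $V$, let $\tau[W]$ be the set of pairs it uses on the constraints counted by $f(W)$. Say that $(W,\tau)$ *completes* a set $R$ if $R\cup\tau[W]$ contains $\tau'[V]$ for some assignment $\tau'$. Let $\sigma$ be a uniform assignment of $V$, independent of the $R_i$. Let $\mathcal E_i$ be the event that $(W,\sigma)$ completes $R_0\cup\dots\cup R_{i-1}$ for some $W$ with $|W|\le a_i$. The event $\mathcal E_0$ always holds, with $W=V$. The event $\mathcal E_{\ell+1}$ forces $W=\emptyset$ and so gives an extension. It remains to prove $\Pr(\mathcal E_i\setminus\mathcal E_{i+1})=o(1)$.

Condition on $R_0,\dots,R_{i-1}$. Call a set $Z$ *good* if it contains $\tau[W']$ for some $(W',\tau)$ that completes $R_0\cup\dots\cup R_{i-1}$ and has $|W'|\le a_i$. For each good $Z$, fix one such pair $(W_Z,\tau_Z)$.

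On $\mathcal E_i$, take a smallest $W$ for which $Z=R_i\cup\sigma[W]$ is good. Then $|W|\le a_i$, and $(W,\sigma)$ completes $R_0\cup\dots\cup R_i$. So if $\mathcal E_{i+1}$ fails, then $|W|>a_{i+1}$. Put
$$W''=\{v\in W\cap W_Z:\ \sigma(v)=\tau_Z(v)\}.$$
Every pair of $\tau_Z[W_Z]\setminus R_i$ lies in $\sigma[W]$, and hence in $\sigma[W'']$. Thus $R_i\cup\sigma[W'']$ is good, and minimality gives $W''=W$.

For fixed $\sigma$ and $W$, the law of $R_i\cup\sigma[W]$ is at most $\xi_i^{-f(W)}$ times the law of $R_i$. By (4.3), the probability that the smallest $W$ has a given size $j\in(a_{i+1},a_i]$ is therefore at most
$$\sum_{|W|=j}\xi_i^{-f(W)}\Pr\big(R_i\text{ good},\ W\subseteq W_{R_i},\ \sigma=\tau_{R_i}\text{ on }W\big)\le\Big(\frac{ea_i}{j}\Big)^jd_1^{-\eta j}\le\big(ed_1^{-\eta/2}\big)^j .$$
The sum over $j\ge1$ is $o(1)$. ∎

The second bound reaches the threshold. Define
$$Y=\sum_{|T|\le n/\ln n}d^{|T|}\theta^{e_1(T)},\qquad\text{so that}\qquad e^{-t}Y=\sum_{|S|\ge n-n/\ln n}d^{-|S|}\theta^{-e(S)}. \tag{4.4}$$

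**Lemma 4.7.** *Assume (2.1) and $2\lambda\varepsilon<\alpha-1/k$. There is $\gamma>0$ such that, outside a negligible event, every sparse $H$ satisfies*
$$\Gamma\le n^{-\gamma}+d^{j_0-1}e^{-t}Y .$$

**Proof.** First consider the sets $U$ with $|U|\le\varepsilon_1n$ and $f(U)>0$. Let $W\subseteq U$ consist of the variables that occur in the constraints counted by $f(U)$. Then $f(W)=f(U)$. By Lemma 4.5(c), these $U$ contribute at most $\sum_W\beta^{|W|}$ to $\Gamma$, where $\beta=n^{2\lambda\varepsilon}/d$ and $W$ runs over the nonempty sets that arise in this way.

Join two variables if they share a constraint. This graph has maximum degree at most $\Delta=k\ln^3n$, so at most $(e\Delta)^j$ connected $j$-sets contain a given variable. Each component of $W$ has at least $k$ variables or contains a neighbour of $K$. The total weight of all possible components is thus at most
$$\Sigma=n\sum_{j\ge k}(e\Delta\beta)^j+j_0\Delta\sum_{j\ge1}(e\Delta\beta)^j=n^{-\Omega(1)},$$
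and $\sum_W\beta^{|W|}\le e^\Sigma-1$.

A larger $U$ contributes at most $d^{j_0-1}d^{-|S|}\theta^{-e(S)}$, where $S=U\cup K$. By (4.4), only the sets with $\varepsilon_1n<|S|<n-n/\ln n$ remain. For these we use the convexity argument of [12, 14]. If $|S|=xn$, then
$$E\big[d^{-|S|}\theta^{-e(S)}\big]\le e^{h(x)n\ln n},\qquad h(x)=r_{cr}\ln(1+px^k/\theta)-\alpha x .$$
We have $h(0)=h(1)=0$. On $(0,1)$, the sign of $h''(x)$ is that of $(k-1)\theta-px^k$, which is positive by (2.1). Hence $h(1/2)<0$ and $h(x)\le2h(1/2)\min(x,1-x)$.

Let $u=\min(|S|,n-|S|)\ge n/\ln n$. For each $u$ there are at most $2(e\ln n)^u$ sets, each with expectation $e^{-\Omega(u\ln n)}$. The remaining sum therefore has expectation $e^{-\Omega(n)}$, and Markov's inequality finishes the proof. ∎

The last two lemmas describe the effect of low degrees. Put $w_v=d\theta^{D_v}$. Since $D_v$ is binomial with parameters $m$ and $k/n$, for $0\le t\le n$ and $s>0$ we have
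$$Ew_v^s\le d^s\exp\big(-(1-\theta^s)km/n\big)=O(n^{c(s)-1}). \tag{4.5}$$

**Lemma 4.8.** *Assume (2.1), $c<0$ and $0\le t\le n$. Let $\varepsilon$ be as in Lemma 4.7, and so small that $\zeta=k\lambda\varepsilon$ satisfies $8\zeta<|c|$. Put*
$$\Lambda=\{v:w_v>n^{-2\zeta}\},\qquad M=\prod_{v\in\Lambda}2n^{2\zeta}w_v\ \ge1 .$$
*Outside a negligible event, every sparse $H$ satisfies*
$$\Gamma\le n^{-\gamma}+(1+n^{-\zeta/3})(dn^\zeta)^{j_0-1}e^{-t}M. \tag{4.6}$$
*Moreover, for each $s>0$ there is a constant $C_s$ such that, for all $j\ge1$ and $u\ge1$,*
$$\Pr(|\Lambda|=j,\ M\ge u)\le u^{-s}\big(C_sn^{c(s)+2\zeta s}\big)^j. \tag{4.7}$$

**Proof.** We have $e_1(T)\ge\sum_{v\in T}D_v-ke_2(T)$. Lemma 4.5(a) therefore gives
$$Y\le n^{\zeta(j_0-1)}\prod_v(1+n^\zeta w_v).$$
The factors with $v\in\Lambda$ have product at most $M$. The others have product at most $\exp(n^{-\zeta}X)$, where $X=\sum_v\min(1,n^{2\zeta}w_v)$. By negative association and (4.5),
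$$Ee^X\le(1+2n^{2\zeta}Ew_v)^n=1+o(1).$$
So $X\le n^{\zeta/2}$ outside a negligible event, and Lemma 4.7 yields (4.6).

The probability in (4.7) is at most $u^{-s}\sum_{|T|=j}E\prod_{v\in T}(2n^{2\zeta}w_v)^s$. Apply negative association and (4.5) again. ∎

**Lemma 4.9.** *Assume (2.1) and $c<0$, and fix $z\in(0,\alpha)$. If $1\le j\le\ln^2n$ and $0\le t\le jz\ln n-1$, then*
$$\Pr(\mathrm{Unsat})\ge n^{-j(g(z)+o(1))}.$$

**Proof.** Let $D=\lfloor(1-z/\alpha)r_{cr}\ln n\rfloor$, so that $d\theta^D\ge n^z$. For a $j$-set $T$, let $\mathcal B_T$ be the event that $e_2(T)=0$, that $D_v=D$ on $T$, and that $D_v>D$ outside $T$. These events are disjoint. The first two conditions have probability
$$\frac{m!}{D!^j(m-jD)!}\,\pi_1^{jD}\pi_0^{m-jD},\qquad \pi_1=\frac kn\Big(1-O\Big(\frac jn\Big)\Big),\quad \pi_0=1-\frac{kj}n+O\Big(\frac{j^2}{n^2}\Big).$$
With $\mu=km/n=kr_{cr}\ln n-o(1)$, Stirling's formula shows that this equals
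$$(1+o(1))\big(e^{-\mu}\mu^D/D!\big)^j=n^{-j(1+g(z)+o(1))}.$$

Given these two conditions, the other $m-jD$ scopes are independent and uniform outside $T$, and (4.5) still holds for $v\notin T$. With the optimal $s$, it gives
$$\Pr(D_v\le D)\le\Pr(w_v\ge n^z)=O(n^{-1-g(z)})=o(1/n).$$
So the third condition holds with conditional probability $1-o(1)$.

For every $H\in\mathcal B_T$, the instance induced outside $T$ has $d^{n-j}\theta^{m-jD}\le e^tn^{-jz}\le1/e$ solutions on average. It is thus unsatisfiable with probability at least $1/2$. Now sum over the $\binom nj\ge(n/j)^j$ sets $T$. ∎

**Proof of Theorem 3.1.** Choose $\eta\in(0,1/4)$ with $r\le(1-4\eta)r_{cr}$. Take $\varepsilon$ as in Lemma 4.6, with $2\varepsilon\le(1-3\eta)r_{cr}$, and then take $j_0\ge9A'/\varepsilon$.

The variable $e(S)$ is binomial with mean at most $(1-4\eta)r_{cr}|S|\ln n$. By Chernoff's inequality and a union bound over $2^n$ sets, except with probability $e^{-\Omega(n\ln n)}$,
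$$e(S)\le(1-\tfrac72\eta)r_{cr}|S|\ln n\qquad\text{for all }|S|\ge\varepsilon_1n .$$
If $H$ is also sparse, then $f(W)\le(1-3\eta)r_{cr}|W|\ln n$ for every $W\subseteq V$. For small $W$ this is Lemma 4.5(c), and for large $W$ it follows from $f(W)\le e(W\cup K)$. By Lemma 4.6, $\Pr_D(\mathrm{Stuck})$ is negligible. The theorem follows from (4.2) and Lemma 4.2. ∎

**Proof of Theorem 3.2.** The probability of unsatisfiability is nondecreasing in $m$ and in $q$. It is therefore enough to compare it with $\delta$ at fixed values of $r$ and $p$. Above the threshold, $\Pr(\mathrm{Sat})\le e^t=e^{-\Omega(n\ln n)}$. Below it, $\Pr(\mathrm{Sat})\to1$ by Theorem 3.1. This gives the limits of $r_+$ and $p_+$.

Fix $r\in(0,r_{cr})$. By Theorem 3.1, eventually $\Pr(\mathrm{Unsat})<\delta$ if $B<A$, and $\Pr(\mathrm{Unsat})>\delta$ if $B\ge A$. By (4.1), $\Pr(\mathrm{Unsat})$ is eventually below $\delta_*n^{-y}$ if $kr_{cr}\ln(r_{cr}/r)>y$, and above it under the reverse inequality. This proves (a).

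For fixed $p<p_{cr}$, we have $-\ln\Pr(\mathrm{Unsat})\sim k(k-1)\alpha\lambda^{-1}\ln^2n$. The coefficient is strictly decreasing in $p$, and it equals $B$ when $p=1-e^{-k(k-1)\alpha/B}$. This proves (b). ∎

**Proof of Theorem 3.3.** (a) Take $\varepsilon$ as in Lemma 4.7 and $j_0\ge9A'/\varepsilon$. A constraint meets a set of size $j\le n/\ln n$ with probability at least $(kj/n)(1-k/\ln n)$. Hence, for $0\le t\le n$ and some constant $C$,
$$EY\le\sum_{j\ge0}\frac{(nd)^j}{j!}\big(Cn^{-kpr_{cr}}\big)^j=\exp(Cn^c).$$
Let $t=C_1\max(n^c,\ln^2n)+O(1)$, which is below $n$ since $c<1$. If $C_1$ is large, Markov's inequality gives
$$\Pr\big(d^{j_0}e^{-t}Y>1/n\big)\le e^{-A'\ln^2n}.$$
By (4.4), deleting constraints can only decrease $e^{-t}Y$. So this bound also holds for all larger $t$. Lemmas 4.7 and 4.3 now give $\Pr_D(\mathrm{Stuck})=o(Q)$, as required.

(b) Since $Q\le\delta_*$, part (a) gives $t_-=O(n^c)$. For the lower bound we count locally minimal solutions, an idea of Kirousis et al. [7]. Every satisfiable instance has a solution in which no single value can be lowered. In RD, given $H$, the expected number of such solutions is
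$$e^t\prod_v\psi(D_v),\qquad \psi(D)=\frac1d\sum_{a=0}^{d-1}(1-\theta^D)^a\le1-\tfrac19\min(1,d\theta^D),$$
because distinct single-variable changes use disjoint sets of new tuples.

Let $0\le t\le n$. Weighting the law of $D_v$ by $w_v$ gives a binomial law with mean at least $k\theta m/n\ge r_{cr}\ln n-O(1)$. By the central limit theorem, this law gives probability at least $\frac12-o(1)$ to the event $w_v\le1$. Also $Ew_v\ge(1-o(1))n^{c-1}$. Thus $E\min(1,w_v)\ge(\frac12-o(1))n^{c-1}$, and negative association yields
$$\Pr\nolimits_D(\mathrm{Sat})\le\exp(t-n^c/20).$$
Since $\alpha>1/k$, Lemma 4.1 shows that $\Pr(\mathrm{Unsat})\to1$ when $0\le t\le n^c/40$. ∎

**Proof of Theorem 3.4.** In (i) and (ii) we take $j_0=1$. Then $K=\emptyset$, and $H$ is sparse except with probability $e^{-\Omega(\ln^2n)}$. For sparse $H$, Lemmas 4.1 and 4.3 give $\Pr(\mathrm{Unsat}\mid H)\le\exp(-1/\Gamma)$. Recall that $t$ moves in steps of $\lambda$, and that $\zeta$ may be any sufficiently small constant.

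(i) Apply (4.7) with $u=1$ and $s=s_*$. For small $\zeta$, it gives $\Pr(\Lambda\ne\emptyset)=o(n^{-b})$. If $\Lambda=\emptyset$ and $0\le t\le2\ln\ln n$, then (4.6) gives $1/\Gamma\ge e^t-o(1)$. In the other direction, Harris's inequality gives $\Pr_D(\mathrm{Unsat}\mid H)\ge(1-\theta^m)^{d^n}$. With Lemma 4.1, we obtain in this range of $t$
$$(1-o(1))\exp(-e^t)\le\Pr(\mathrm{Unsat})\le(1+o(1))\exp(-e^t)+o(n^{-b}). \tag{4.8}$$
Since $\delta\ge n^{-b}$, this proves (i).

(ii) Let $t=y\ln n+O(1)$. If $0<y<F(b)$, there are $j\ge1$ and $z\in(0,\alpha)$ with $jz>y$ and $jg(z)<b$. Lemma 4.9 then gives $\Pr(\mathrm{Unsat})>\delta$.

If $y>F(b)$, choose $y'\in(F(b),y)$ and an integer $j_1>2(b+1)/|c|$. By (4.7) with $s=u=1$, we have $\Pr(|\Lambda|>j_1)\le n^{-b-1}$. For each $1\le j\le j_1$, the definition of $F$ gives $jg(y'/j)>b$. So some $s_j>0$ satisfies $s_jy'-jc(s_j)>b$. Apply (4.7) with these $s_j$ and with $\zeta$ small. It gives
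$$\Pr(M\ge n^{y'})\le n^{-b-\Omega(1)}.$$
If $M<n^{y'}$, then (4.6) gives $\Gamma\le n^{-\Omega(1)}$. Hence $\Pr(\mathrm{Unsat})\le n^{-b-\Omega(1)}<\delta$.

(iii) Fix $s\in[1,\kappa)$, so that $c(s)<0$. Take $\zeta$ with $c(s)+2\zeta s<0$, and now take $j_0\ge9A'/\varepsilon$. Summing (4.7) over $j$ gives $\Pr(M\ge u)\le u^{-s}$ for $u>1$. Use $u=e^tn^{-C}$ with $C$ a large constant. By (4.6), Lemma 4.3 and (4.2),
$$\Pr(\mathrm{Unsat})\le(1+o(1))Q+n^{O(1)}e^{-st}.$$
For a matching lower bound, take $z=c'(\kappa)\in(0,\alpha)$, so that $g(z)=\kappa z$. Apply Lemma 4.9 with $j=\lceil(t+1)/(z\ln n)\rceil$. Since $s<\kappa$ was arbitrary, whenever $t/\ln n\to\infty$ and $t=O(\ln^2n)$ we have
$$e^{-(\kappa+o(1))t}\le\Pr(\mathrm{Unsat})\le(1+o(1))Q+e^{-(\kappa-o(1))t}. \tag{4.9}$$
In (iii) we have $Q=o(\delta)$, so $t_-\sim L/\kappa$.

Finally, let $t\sim y\ln^2n$. By (4.9) and Lemma 4.2, $\Pr(\mathrm{Unsat})\sim Q$ if $y>A/\kappa$, while $Q=o(\Pr(\mathrm{Unsat}))$ if $y<A/\kappa$. A dead scope exists with probability $(1+o(1))Q$, and the last assertion follows. ∎

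**Remark 4.1.** Under the hypotheses of Theorem 3.4, the right endpoint has only one regime. By (4.8), $\Pr(\mathrm{Sat})>1/2$ at some $t=O(1)$. Each further constraint preserves a chosen solution with probability $\theta$. Together with $\Pr(\mathrm{Sat})\le e^t$, this gives
$$r_+(n,\delta)=r_{cr}+\frac{\ln(1/\delta)+O(1)}{\lambda n\ln n}\qquad\text{for all }\delta\le1/2 .$$

## 5. Conclusions

For every choice of the constants $k$, $\alpha$ and $p$, the scaling window of model RB in $r$ stays narrow down to $\delta=\exp(-(k(k-1)r_{cr}+o(1))\ln^2n)$, and then spreads over the whole satisfiable phase. At every fixed density below the threshold, almost every unsatisfiable instance can be refuted in polynomial time by inspecting one scope. This contrasts with the exponential lower bounds for tree-like resolution of typical instances [13].

Under (2.1) with $c<0$, dead scopes cease to be the typical cause of unsatisfiability at $(1+o(1))A\ln^2n/(\kappa\lambda)$ constraints below the threshold. For $c>0$ we have located this change only up to a constant factor, and for $c=0$ we have only bounded its distance from the threshold. We have not treated the variant in which scopes are chosen without repetition, where dead scopes cannot occur.
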